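# MIC: Near-Minimax Incentivized and Context-aware Task Assignment under Any Monitoring Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server repeatedly selects one of $K$ tasks and pays $N$ strategic clients to execute it. Service qualities are unknown linear functions of a $d$-dimensional context. For this problem, Ji, Cai, Chen and Zhang state a regret bound of order $Nd\sqrt T$. We determine the optimal long-horizon regret up to logarithmic factors, in their model and in the extension where only $m\le N$ clients can be monitored per round. The optimal order is $\min\{NK,Nd,d^2\}^{1/4}\sqrt{NdT/m}$ for adaptively arriving tasks and $\sqrt{NdT/m}$ for tasks fixed in advance. In the original model, $m=N$, this improves the earlier bound by a factor of at least $N$, up to logarithms. Our scheme, MIC, induces an exact equilibrium in every round, and its guarantee also covers losses from inaccurate payments and allocations. The lower bounds come from clients on the margin of participation, any one of whom can change the value of a task.**

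***Index Terms*—Task assignment, incentive mechanism, contextual bandits, minimax regret**

## I. Introduction

A crowdsourcing platform has to decide which job to run and how to reward its workers before it knows how well they will perform. It learns by inspecting completed work, and often it can inspect only a few workers at a time. We ask how the cost of this learning grows with the size of the workforce.

**Related work.** The problem has an incentive side and a learning side. On the incentive side, Yang *et al.* [2] study a Stackelberg game with proportional payments, and Fu and Wu [3] design biased contests by prescribing their equilibrium shares. Ji *et al.* [1] add unknown, context-dependent qualities. Their main result, Theorem 4, states that their OIC scheme has regret $\tilde O(\kappa Nd\sqrt T)$, where $\kappa=\gamma\sigma/q_{\min}$ in the notation below. Its proof assumes $\log(1+\frac1{\hat n_0-1}+Y)\le Y$, where $\hat n_0$ counts participants. This inequality fails when the confidence width $Y$ is small.

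On the learning side, a scalar linear bandit admits regret $\tilde O(d\sqrt T)$ with adaptive contexts [4] and $\tilde O(\sqrt{dT})$ with contexts fixed in advance [5], [6]. The closest work to ours is by Jin [7], who shows that the optimal adaptive rate is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithms. Regression-based methods [8], [9] and contextual combinatorial bandits [10], [11] cover broader reward classes and feedback structures.

However, these results do not identify the optimal rate here. The value of a task is a nonsmooth function of $N$ linear models, and the server must decide whom to observe. Even if the value were linear in the $Nd$ stacked parameters, applying [7] would give $K^{1/4}\sqrt{NdT}$ for $K\le d$. This exceeds our rate for $m=N$ by a factor of at least $N^{1/4}$.

In this paper, we propose a Monitored, Incentivized and Context-aware (MIC) scheme. Our contributions are the following. (i) For every monitoring budget $m$, MIC has regret

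$$\tilde O\Big(\kappa\,\Psi\sqrt{NdT/m}\Big),\qquad \Psi=\min\{NK,\,Nd,\,d^2\}^{1/4},$$

plus a term polylogarithmic in $T$. (ii) A variant removes $\Psi$ when tasks are fixed in advance. (iii) Both rates are optimal up to logarithms. In particular, for adaptive tasks with $N\min\{K,d\}\le d^2$, the optimal exponent of $N$ is $1/4$ under full monitoring and $3/4$ under a constant budget. (iv) OIC itself has regret $\tilde O(\kappa d\sqrt{NT})$, which repairs and strengthens its original guarantee.

We borrow repair lists and Gaussian planting from [7], the log-determinant barrier from [9], and the aggregation of set-valued predictions from Appel and Kosoy [12]. The new steps are a prediction bound that holds for all clients under partial monitoring, and a hard contest that hides both the best task and the client who makes it best.

Section II gives the model. Section III presents the scheme and its guarantees, Section IV gives the lower bounds, and Section V concludes. Full proofs are in the appendices.

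## II. Model and Problem Formulation

### A. Online Task Assignment Model

There are $N\ge2$ clients. Client $i$ has a known unit cost $c_i>0$ and an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le B$. Round $t\in[T]$ has three steps.

1. The server sees a menu of contexts $x_t^1,\dots,x_t^K$ of norm at most $L$. The mean qualities $q_{i,t}^k=\langle x_t^k,\theta_i\rangle$ lie in $[q_{\min},q_{\max}]$, where $q_{\min}>0$ and $q_{\max}=LB$.
2. The server announces a task $k_t$, a payment $P$ and scores $\omega_i\ge0$. Clients supply their equilibrium resources $r_i\ge0$.
3. The server monitors at most $m$ clients with $r_i>0$. For each it observes $y_i=q_{i,t}^{k_t}+\eta_{i,t}$, and it receives no other feedback.

Each noise term is $\sigma$-subgaussian given the past and the current decisions. The server knows $B,L,\sigma,q_{\min}$ and $T$. The model of [1] is the case $m=N$, and OIC uses optimistic quality estimates as scores [1, Eq. (14)].

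An environment is *adaptive* if menus may depend on the parameters and the entire past. It is *oblivious* if menus are fixed in advance and the noise is independent across rounds.

### B. Utility Definitions

With $q$ the mean quality vector of the assigned task, the utilities of client $i$ and of the server are

$$P\frac{\omega_ir_i}{\sum_j\omega_jr_j}-c_ir_i,\qquad\qquad u=\gamma\log\Big(1+\sum_iq_ir_i\Big)-P.$$

We read $0/0$ as $0$. Clients with score zero supply nothing and are omitted below. Provided at least two scores are positive, let $X(\omega)$ be the unique root of

$$\sum_i(1-Xc_i/\omega_i)_+=1.\tag{1}$$

The unique Nash equilibrium (NE) satisfies $\omega_ir_i=PX(1-Xc_i/\omega_i)_+$ [1, Theorems 1 and 2]. Restricting the sum in (1) to a set $S$ shows that

$$X(\omega)=\max_{|S|\ge2}\frac{|S|-1}{\sum_{i\in S}c_i/\omega_i},\tag{2}$$

with the maximum attained by the participating clients.

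The oracle of [1] uses $\omega=q$ and earns

$$F(q)=\max_{P\ge0}\{\gamma\log(1+PX(q))-P\}.$$

The maximizer is $P(q)=(\gamma-1/X(q))_+$.

### C. Objective

Let $F_t^*=\max_kF(q_t^k)$. The regret analyzed in [1] is

$$R_T=\sum_t\big(F_t^*-F(q_t^{k_t})\big).$$

It credits the server with the oracle's payment and allocation for the chosen task. We bound the larger quantity

$$\bar R_T=\sum_t\ell_t,\qquad \ell_t=F_t^*-\min\{F(q_t^{k_t}),u_t\},$$

where $u_t$ is the server's utility under the contest it actually posts.

Throughout, $C$ is an absolute constant that may change between occurrences. For $\delta\in(0,1)$, put

$$\kappa=\frac{\gamma\sigma}{q_{\min}},\quad \Gamma=\gamma\Big(1+\log\frac{q_{\max}}{q_{\min}}\Big),\quad \nu=\Big\lceil\frac Nm\Big\rceil,\quad \bar d=\min\{K,d\},$$

$$D=d\log\Big(1+\frac{TL^2B^2}{d\sigma^2}\Big),\quad \beta^2=1+D+2\log\frac{8N}\delta,\quad \iota=\log\frac{8NKT}\delta.$$

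The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of the problem parameters, including $N$ and $K$. Thus $\beta^2=\tilde O(d)$.

Dividing qualities and costs by $\sigma$ and multiplying resources by $\sigma$ changes no utility. We therefore take $\sigma=1$ in the algorithms and in Appendices B, C, D and F.

## III. MIC: Monitored, Incentivized and Context-aware Task Assignment Scheme

We separate two sub-problems.

**P1: Recruitment.** Make the clients to be monitored participate voluntarily, at little cost (Section III-A).

**P2: Selection.** Choose the task and the clients to monitor (Section III-B).

### A. NE with Prescribed Participants

Take an estimate $\hat q\in[q_{\min},q_{\max}]^N$ and a nonempty set $J$ of clients. Let $\xi=1/(2T)$ and define

$$\alpha_i=\big(1-X(\hat q)c_i/\hat q_i\big)_+,\qquad \alpha_i'=(1-\xi)\alpha_i+\xi\,\mathbf 1\{i\in J\}/|J|.$$

The server posts

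$$P=P(\hat q)+\gamma\xi,\qquad \omega_i=\frac{c_i}{1-\alpha_i'}\,\mathbf 1\{\alpha_i'>0\}.\tag{3}$$

**Lemma 1.** *In the NE of (3), every client in $J$ participates and every participant has positive utility. On $[q_{\min},q_{\max}]^N$, the function $F$ is $(\gamma/q_{\min})$-Lipschitz for $\|\cdot\|_\infty$. If (3) is posted in round $t$, then $0\le\ell_t\le2\Gamma$ and*

$$\ell_t\le F_t^*-F(\hat q)+\frac{\gamma}{q_{\min}}\|\hat q-q_t^{k_t}\|_\infty+\frac{2\gamma}T.\tag{4}$$

The proof is in Appendix A.

### B. Online Task Selection

We suppress the round index where possible. Quality estimates are always clipped to $[q_{\min},q_{\max}]$, which cannot increase their error.

*1) Groups and widths:* Partition the clients into $\nu$ groups of size at most $m$. One group $J_t$ is monitored in each round. For client $i$ in group $J$, let

$$V_J=B^{-2}I+\sum xx^\top,\qquad v_i=\sum xy_i,\qquad \hat\theta_i=V_J^{-1}v_i,$$

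where the sums run over earlier rounds in which $J$ was monitored. Put $w_J^k=\|x^k\|_{V_J^{-1}}$ and $w^k=\max_Jw_J^k$, and let $J^k$ attain this maximum. By [4, Lemmas 10 and 11], $\log\det(B^2V_J)\le D$ and

$$\sum_t\min\{1,(w_{J_t,t}^{k_t})^2\}\le2\nu D.\tag{5}$$

*2) Estimates of service quality:* Let $s=(N\bar d\iota)^{1/4}$ and $M=\lfloor\beta^2/s^2\rfloor$. A *repair list* $e$ has at most $M$ entries $(t',k,\varsigma)\in[T]\times[K]\times\{\pm1\}$. There are at most $(2KT+1)^M$ lists. In round $t$, list $e$ gives client $i\in J$ the estimate

$$\theta_i^e=V_J^{-1}\Big(v_i+\sum_{(t',k,\varsigma)\in e,\ t'\le t}\varsigma s\,x_{t'}^k/w_{J,t'}^k\Big).$$

Let $E$ be the span of the current menu, and define the compact convex set

$$\mathcal C_i^e=\big\{\vartheta\in E:\ |\langle x^k,\vartheta-\theta_i^e\rangle|\le sw_J^k,\ \ |\langle x^k,\vartheta-\hat\theta_i\rangle|\le1\ \text{ for all }k\big\}.$$

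Call $e$ *live* if this set is nonempty. The empty list is always live. Each client has weights $W_i^e$, initially $1$. Let $\pi_i$ be these weights normalized over the live lists, and put $\bar\theta_i=\mathbb E_{e\sim\pi_i}\theta_i^e$.

*3) Task distribution:* Form $\hat q^k$ by clipping $(\langle x^k,\bar\theta_i\rangle)_i$. Put $U_k=F(\hat q^k)/\kappa+3sw^k$ and $\chi=(s\beta/\bar d)\sqrt{\nu/T}$. Choose a distribution $p$ on $[K]$ that maximizes

$$\sum_kp_kU_k+\chi\log\det H,\qquad H=\sum_kp_kx^k(x^k)^\top.\tag{6}$$

Determinants and inverses of $H$ are taken on $E$, where the maximizing $H$ is positive definite. Write $h_k=\|x^k\|_{H^{-1}}$.

*4) Weight update:* Let $\vartheta_i^0\in E$ minimize $\mathbb E_{e\sim\pi_i}\operatorname{dist}_H(\vartheta,\mathcal C_i^e)^2$. Let $\vartheta_i^e$ be the $H$-projection of $\vartheta_i^0$ onto $\mathcal C_i^e$. When client $i$ updates, the weight of each live list is multiplied by

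$$\exp\Big(\mu\big[a\,(y_i-\langle x^{k_t},\vartheta_i^0\rangle)-a^2/2\big]\Big),\qquad a=\langle x^{k_t},\vartheta_i^e-\vartheta_i^0\rangle,\quad\mu=\tfrac1{100}.\tag{7}$$

**Algorithm 1 (MIC).** In each round:

1. Select $k_t$ and $J_t$ by the first applicable rule.
   - *Ridge mode, if $s\ge\beta$.* Form $\hat q^k$ from the $\hat\theta_i$. Let $k_t$ maximize $F(\hat q^k)+\kappa\beta w^k$, and set $J_t=J^{k_t}$.
   - *Forced round, if some task has $\beta w^k>1$.* Select such a task, form $\hat q^{k_t}$ from the $\hat\theta_i$, and set $J_t=J^{k_t}$.
   - *Regular round.* Form $\hat q^k$ and $p$ as in (6), draw $k_t\sim p$, and toss a fair coin. On heads set $J_t=J^{k_t}$. On tails draw $J_t$ uniformly.
2. Post (3) for $(\hat q^{k_t},J_t)$ and monitor $J_t$.
3. After tails, apply (7) to the clients in $J_t$. In every case, update $V_{J_t}$ and $v_i$ for $i\in J_t$.

### C. Performance Analysis

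The main estimate controls every client on every task, including those that are not observed.

**Lemma 2 (Simultaneous Prediction).** *Suppose $s<\beta$. With probability at least $1-\delta/2$, there are numbers $\rho_t\ge0$ such that in every regular round*

$$\|\hat q^k-q^k\|_\infty\le3sw^k+h_k\rho_t\quad\text{for all }k,$$

*and $\sum_t\rho_t^2\le1800N\nu\iota\beta^2/s^2$.*

**Theorem 1 (Regret Upper Bound).** *In every adaptive environment, for all $\gamma>0$ and $1\le m\le N$, MIC satisfies with probability at least $1-\delta$*

$$R_T\le\bar R_T\le C\kappa\beta\min\{(N\bar d\iota)^{1/4},\beta\}\sqrt{\nu T}+C\Gamma\nu\beta^4.$$

*Ridge mode alone, used for any value of $s$, runs in polynomial time and gives $\bar R_T\le C\kappa\beta^2\sqrt{\nu T}+C\Gamma\nu\beta^2$ with the same probability.*

*Proof sketch:* The first error term in Lemma 2 costs about $s\beta\sqrt{\nu T}$ by (5). The barrier (6) converts the second into a cost of about $\beta\sqrt{N\bar d\iota\,\nu T}/s$. Our choice of $s$ balances the two. Appendices B and C give the proofs.

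**Theorem 2 (Tasks Fixed in Advance).** *In every oblivious environment, the staged variant in Appendix D runs in polynomial time and satisfies with probability at least $1-\delta$*

$$\bar R_T\le C\iota\big(\kappa\beta\sqrt{\nu T}+\Gamma\nu\beta^2\big).$$

Both schemes use a feature of the model in [1]: any positive resource yields an observation with the same noise level. The next result recruits no additional clients. Its proof is in Appendix E.

**Theorem 3 (Unmodified OIC).** *Let $m=N$, $B=1$ and $\gamma\ge\frac N{N-1}\max_ic_i/q_{\min}$. Run OIC with regularizer $\lambda=\sigma^2$ and confidence parameter $\delta/N$. In every adaptive environment, with probability at least $1-\delta$,*

$$R_T\le C\kappa\beta^2\sqrt{NT}+C\Gamma N\beta^2.$$

## IV. Lower Bounds

**Theorem 4 (Regret Lower Bounds).** *There is an absolute constant $C_0$ with the following property. Let $N\ge3$, $K,d\ge2$, $1\le m\le N$, $LB\ge6q_{\min}$ and*

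$$T\ge C_0N(1+\sigma^2/q_{\min}^2)(d+\log T)^2.$$

*Let all costs equal $\gamma q_{\min}/2$ and let the noise be independent $\mathcal N(0,\sigma^2)$. For every scheme:*

*(a) some oblivious environment gives $\mathbb ER_T\ge C^{-1}\kappa\sqrt{NdT/m}$;*

*(b) some adaptive environment gives $\mathbb ER_T\ge C^{-1}\kappa\Psi\sqrt{NdT/m}\,/\log^{3/4}(Nd)$.*

These instances satisfy the condition on $\gamma$ in [1].

*Proof sketch:* Two strong clients set the participation threshold, and all other clients sit close to it. The value of a task then behaves like the largest quality perturbation among these marginal clients. In each phase, one task is correlated with the remaining uncertainty about one client, and the server has to search over task–client pairs. The full proof is in Appendix F.

Taking $\delta=1/T$ in Theorems 1 and 2 gives the minimax rates.

**Corollary 1.** *Under the parameter conditions of Theorem 4 and $T\ge Nd^3q_{\min}^2/\sigma^2$, the minimax value of both $\mathbb ER_T$ and $\mathbb E\bar R_T$ over adaptive environments is*

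$$\tilde\Theta\Big(\frac{\gamma\sigma}{q_{\min}}\min\{NK,Nd,d^2\}^{1/4}\sqrt{\frac{NdT}m}\Big).$$

*Over oblivious environments it is $\tilde\Theta\big(\frac{\gamma\sigma}{q_{\min}}\sqrt{NdT/m}\big)$.*

## V. Conclusion

We determined how the regret of incentivized task assignment depends on the numbers of clients, tasks, features and monitored clients. The results are tight up to logarithms for horizons above an explicit polynomial threshold. We do not settle the logarithmic factors or shorter horizons. When $s<\beta$, MIC enumerates repair lists and does not run in polynomial time.

## Appendix A: Proof of Lemma 1

The vector $\alpha'$ is a probability vector with all entries below $1$. On its support, $c_i/\omega_i=1-\alpha_i'$, so $X(\omega)=1$. The NE is therefore $r_i=P\alpha_i'(1-\alpha_i')/c_i$, and client $i$ has utility $P(\alpha_i')^2$. This proves the participation claims.

Let $\varepsilon=\max_i|\log(q_i/\hat q_i)|$. By (2), $X$ is monotone and homogeneous of degree one, so $X(q)\ge e^{-\varepsilon}X(\hat q)$. For $0<a\le1$ and $z\ge0$, we have $\log(1+az)\ge\log a+\log(1+z)$. Hence $F(q)\ge F(\hat q)-\gamma\varepsilon$.

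Concavity and nonnegativity of $a(1-a)$ on $[0,1]$ give $r_i\ge(1-\xi)P(\hat q)\alpha_i(1-\alpha_i)/c_i$. When $\alpha_i>0$, we have $\hat q_i(1-\alpha_i)/c_i=X(\hat q)$. Thus

$$\sum_iq_ir_i\ge(1-\xi)e^{-\varepsilon}P(\hat q)X(\hat q),$$

and so $u\ge F(\hat q)-\gamma\varepsilon-3\gamma\xi$. The remaining claims follow from $\varepsilon\le\|q-\hat q\|_\infty/q_{\min}$ and $\varepsilon\le\log(q_{\max}/q_{\min})$. ∎

## Appendix B: Proof of Lemma 2

Write $\mathbb E_t$ for expectation given the past and the current menu.

**Step 1: A short accurate list exists.** This step is the repair argument of [7], adapted to selective monitoring. Fix a client $i\in J$ and build a list $e^*$ as follows. At the start of each round, while some task satisfies

$$|\langle x^k,\theta_i^{e^*}-\theta_i\rangle|>sw_J^k,$$

append a repair for that task with the sign opposite to the error.

Let $g=V_J(\theta_i^{e^*}-\theta_i)$, and let $n$ count the repairs so far. A repair changes $\|g\|_{V_J^{-1}}^2$ by

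$$s^2-2s\,|\langle x^k,\theta_i^{e^*}-\theta_i\rangle|/w_J^k<-s^2.$$

So the loop terminates, and repairs do not increase

$$\Phi=\frac{\exp\big(\frac12\|g\|^2_{V_J^{-1}}+\frac12s^2n\big)}{\sqrt{\det(B^2V_J)}}=\frac{e^{s^2n/2}}{(2\pi B^2)^{d/2}}\int e^{\langle z,g\rangle-\|z\|_{V_J}^2/2}\,dz.$$

An observation adds $\eta x$ to $g$ and $xx^\top$ to $V_J$. It multiplies the integrand by $e^{\eta\langle z,x\rangle-\langle z,x\rangle^2/2}$, whose conditional mean is at most $1$. Hence $\Phi$ is a nonnegative supermartingale with initial value at most $e^{1/2}$.

By Ville's inequality, $\|g\|^2_{V_J^{-1}}+s^2n\le\beta^2$ in all rounds, except with probability $\delta/(8N)$. The same argument applies without repairs. Thus, with probability at least $1-\delta/4$, for all clients and rounds,

$$\|\hat\theta_i-\theta_i\|_{V_J}\le\beta\quad\text{and}\quad n\le M.\tag{8}$$

We stop the processes below at the first round in which (8) fails. This event, and the entries of $e^*$ up to the current round, are determined before the server randomizes. Later entries affect neither the current estimate of a list nor its current weight.

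**Step 2: Geometry of a regular round.** Identify $\theta_i$ with its orthogonal projection onto $E$. By (8), the bound $\beta w^k\le1$ and the construction of $e^*$, we have $\theta_i\in\mathcal C_i^{e^*}$.

In the $H$ inner product, the gradient of the squared distance to a closed convex set is twice the displacement from the projection. Optimality of $\vartheta_i^0$ therefore gives

$$\mathbb E_{e\sim\pi_i}\vartheta_i^e=\vartheta_i^0.\tag{9}$$

Let $\rho_{i,t}=\|\vartheta_i^{e^*}-\vartheta_i^0\|_H$. By (9),

$$\bar\theta_i-\theta_i=\mathbb E_{\pi_i}(\theta_i^e-\vartheta_i^e)+(\vartheta_i^0-\vartheta_i^{e^*})+(\vartheta_i^{e^*}-\theta_i).$$

The inner products of these three terms with $x^k$ have absolute values at most $sw^k$, $h_k\rho_{i,t}$ and $2sw^k$. This proves the error bound with $\rho_t=\max_i\rho_{i,t}$.

**Step 3: Total weight.** Let $a$ be as in (7) and put $b=\langle x^{k_t},\theta_i-\vartheta_i^0\rangle$. The second constraint defining $\mathcal C_i^e$, together with (9), gives $|a|,|b|\le2$. Averaged over the noise, the multiplier (7) is at most

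$$e^{\mu ab-\mu(1-\mu)a^2/2}\le e^{\mu ab-(\mu ab)^2}\le1+\mu ab.$$

By (9), $a$ has mean zero under $\pi_i$. So $\sum_eW_i^e$ is a supermartingale. Except with probability $\delta/(8N)$, the final weight of $e^*$ therefore satisfies

$$\log W_i^{e^*}\le(M+1)\iota.\tag{10}$$

**Step 4: Weight of the accurate list.** For $e^*$, the projection inequality

$$\langle\vartheta_i^{e^*}-\vartheta_i^0,\ \theta_i-\vartheta_i^{e^*}\rangle_H\ge0$$

gives $\mathbb E_p[ab]\ge\mathbb E_p[a^2]=\rho_{i,t}^2$. Averaged over the noise, the reciprocal of (7) is at most $e^z$, where $z=-\mu ab+\mu(1+\mu)a^2/2$. Since $|z|\le4\mu|a|<1$,

$$\mathbb E_pe^z\le1+\mathbb E_p(z+z^2)\le1-\mu\rho_{i,t}^2/3.$$

Client $i$ updates with probability $1/(2\nu)$, independently of $k_t$. It follows that

$$\exp\Big(\frac{\mu}{6\nu}\sum_t\rho_{i,t}^2\Big)\Big/W_i^{e^*},$$

with the sum over regular rounds so far, is a supermartingale starting at $1$. It stays below $8N/\delta$ except with probability $\delta/(8N)$. Combining this with (10),

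$$\sum_t\rho_{i,t}^2\le600\nu(M+2)\iota\le1800\nu\iota\beta^2/s^2.$$

Summing over clients proves the lemma. The total failure probability is at most $\delta/2$. ∎

## Appendix C: Proof of Theorem 1

**Ridge mode.** The first inequality in (8) holds for any monitoring rule and gives $\|\hat q^k-q^k\|_\infty\le\beta w^k$. Lemma 1 and the selection rule imply

$$\ell_t\le2\kappa\beta w^{k_t}+2\gamma/T.$$

By (5), at most $2\nu D$ rounds have $w^{k_t}>1$. Apply Cauchy–Schwarz and (5) to the other rounds to obtain

$$\bar R_T\le2\kappa\beta\sqrt{2\nu DT}+4\Gamma\nu D+2\gamma.$$

**The case $s<\beta$.** By (5), there are at most $2\nu D\beta^2$ forced rounds. Together they cost at most $4\Gamma\nu\beta^4$.

In a regular round, $\sum_kp_kh_k^2=\dim E\le\bar d$. First-order optimality in (6) gives, for every $k$,

$$U_k+\chi h_k^2\le\mathbb E_pU+\chi\bar d.$$

Work on the event of Lemma 2, and note that $h_k\rho_t\le\chi h_k^2+\rho_t^2/(4\chi)$. Applying these inequalities to an optimal task yields

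$$F_t^*/\kappa\le\mathbb E_pU+\chi\bar d+\rho_t^2/(4\chi).$$

Substitute this into (4) and apply Lemma 2 to the selected task:

$$\mathbb E_t\ell_t\le\kappa\Big(6s\,\mathbb E_pw^k+2\chi\bar d+\frac{\rho_t^2}{2\chi}\Big)+\frac{2\gamma}T.\tag{11}$$

For adapted variables $Y_t\in[0,b]$, each of the inequalities

$$\sum Y_t\le2\sum\mathbb E_tY_t+b\log\tfrac4\delta,\qquad \sum\mathbb E_tY_t\le2\sum Y_t+2b\log\tfrac4\delta$$

holds with probability at least $1-\delta/4$. They follow from Markov's inequality and the bounds $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

In regular rounds, the heads branch gives $\mathbb E_pw^k\le2\mathbb E_tw_{J_t}^{k_t}$, and all widths are at most $1/\beta$. The second inequality and (5) then give $\sum_t\mathbb E_pw^k\le C\beta\sqrt{\nu T}$.

Since $N\iota=s^4/\bar d$, we also have

$$\chi\bar dT=s\beta\sqrt{\nu T},\qquad \sum_t\rho_t^2/\chi\le1800\,s\beta\sqrt{\nu T}.$$

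So (11) sums to at most $C\kappa s\beta\sqrt{\nu T}+2\gamma$. The first inequality, applied to $\ell_t\in[0,2\Gamma]$ over the regular rounds, completes the proof. ∎

## Appendix D: Proof of Theorem 2

We apply the staging method of [5], [6] to task–group pairs. Let $j_*=\lceil\log_2\sqrt T\rceil$ and

$$\beta_0=1+\sqrt{2\log(2NKT(j_*+1)/\delta)}.$$

Keep separate ridge statistics for each stage $j=0,\dots,j_*$. Each round starts at stage $0$ with all tasks surviving. At stage $j$, do the following.

- If some surviving task $k$ and some group $J$ have stage-$j$ width above $2^{-j}/\beta_0$, select the first such pair. Store its observations at stage $j$ only, and end the round.
- Otherwise, keep the tasks whose stage-$j$ value $F(\hat q^k)$ is within $2\kappa2^{-j}$ of the largest surviving value, and continue.

If all stages are passed, select any surviving task and any group, and store nothing. The contest (3) uses the estimates of the last stage passed, or arbitrary estimates if none was passed.

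Generate an independent copy of the whole noise table for each stage, and read stored observations from the corresponding copy. Since the noise is independent across rounds, this leaves the law of the decisions unchanged. By induction on time, the tables of stages below $j$ determine which rounds and pairs are stored at stages up to $j$. Given those tables, the stage-$j$ design is thus fixed and independent of its noise.

At a context of width $w$, the ridge error is then a $w$-subgaussian variable plus a bias of magnitude at most $w$. By a union bound, all errors are at most $\beta_0w$ with probability at least $1-\delta$.

On this event, an optimal task always survives. By (4), a round whose last passed stage is $j$ has $\ell_t\le4\kappa2^{-j}+2\gamma/T$. Let $n_j$ count the rounds stored at stage $j$. Applying (5) to that stage gives $n_j\le2\nu D\beta_0^24^j$, and hence

$$\sum_{j\ge1}n_j2^{-j}\le\beta_0\sqrt{2\nu D}\sum_{j\ge1}\sqrt{n_j}\le\beta_0\sqrt{2\nu Dj_*T}.$$

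Consequently,

$$\bar R_T\le4\Gamma\nu D\beta_0^2+8\kappa\beta_0\sqrt{2\nu Dj_*T}+4\kappa\sqrt T+2\gamma.$$

The theorem follows because $\beta_0^2\le C\iota$ and $j_*\le C\iota$. ∎

## Appendix E: Proof of Theorem 3

Let $w_i^k$ be the width under client $i$'s own design matrix in OIC. By the confidence ellipsoid of [4, Theorem 2], with probability at least $1-\delta$, all of OIC's estimates satisfy

$$0\le\hat q_i^k-q_i^k\le4\sigma\beta w_i^k.$$

The condition on $\gamma$ and (2) give $\gamma X(\hat q^k)\ge1$. OIC's index therefore equals $F(\hat q^k)$, and monotonicity gives $F_t^*\le F(\hat q^{k_t})$.

Let $S_t$ be OIC's participant set, and drop the superscript $k_t$. Using $S_t$ in (2) gives $X(q)\ge X(\hat q)\min_{i\in S_t}q_i/\hat q_i$. As in Appendix A,

$$F_t^*-F(q)\le\gamma\max_{i\in S_t}\log(\hat q_i/q_i)\le4\kappa\beta\max_{i\in S_t}w_i.$$

Every client in $S_t$ is observed. Summing the potential bound behind (5) over individual clients gives

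$$\sum_t\min\{1,\max_{i\in S_t}w_i^2\}\le2ND.$$

Each round has regret at most $\Gamma$. Hence $R_T\le4\kappa\beta\sqrt{2NDT}+2\Gamma ND$. ∎

## Appendix F: Proof of Theorem 4

Put

$$n=N-2,\quad d'=d-1,\quad m'=\min\{m,n\},\quad\tau=m'T/n,$$

$$\epsilon=\sqrt{d'/\tau},\qquad\Lambda^2=2d'+15\log T.$$

Then $T\epsilon\ge\sqrt{NdT/(6m)}$. For large $C_0$, also $\Lambda^2/\sqrt\tau\le q_{\min}$.

We bound the average regret over a random instance, which yields a fixed parameter with at least that regret. The construction does not depend on the server's random seed, so we may fix the seed. Menus are padded to size $K$ by repetition.

**Step 1: A contest with marginal clients.** For $z,\psi_j\in\mathbb R^{d'}$ with

$$\|z\|\le\Lambda,\qquad\|\psi_j\|\le\Lambda/\sqrt\tau,\tag{12}$$

use the context $\frac L{\sqrt2}(1,z/\Lambda)$. Two strong clients have parameter $\frac{\sqrt2}L(4q_{\min},0)$. Marginal client $j\in[n]$ has parameter $\frac{\sqrt2}L(2q_{\min},\Lambda\psi_j)$. Their qualities are $4q_{\min}$ and $2q_{\min}+\langle z,\psi_j\rangle$, and all norm and quality constraints hold.

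Let $v=\max_j\langle z,\psi_j\rangle_+/q_{\min}\in[0,1]$ and $Y=\gamma X(q)/2$. At $Y=2+v$, the left side of (1) equals $1-v/2$, so the root satisfies $Y\le2+v$. Now apply (2) to the two strong clients, adding the best marginal client if $v>0$. This gives

$$Y\ge\frac2{1/2+1/(2+v)}\ge2+\frac{2v}5.$$

Here $F=\gamma(\log(2Y)+1/(2Y)-1)$, whose derivative lies in $[\gamma/4,\gamma/2]$ for $Y\in[2,3]$. With $F_0$ its value at $Y=2$,

$$\frac\kappa{10}\max_j\langle z,\psi_j\rangle_+\le F-F_0\le\frac\kappa2\max_j\langle z,\psi_j\rangle_+.\tag{13}$$

**Step 2: Proof of (a).** Split time into $d'$ blocks of length at most $2T/d'$. In block $l$, offer $z=\pm\sqrt{d'}\,\mathbf e_l$, where $\mathbf e_l$ is the $l$-th unit vector. Draw independent uniform pairs $(I_l,A_l)\in[n]\times\{\pm1\}$, and set

$$\psi_{j,l}=A_l\mathbf 1\{j=I_l\}/(4\sqrt\tau).$$

Condition (12) holds. By (13), selecting the sign $-A_l$ costs at least $\kappa\epsilon/40$.

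Fix the pairs of the other blocks. Let $\mathbb P_{i,a}$ be the law under $(I_l,A_l)=(i,a)$, and let $\mathbb P_0$ be the law when all $l$-th coordinates vanish. At most $m'$ marginal clients are observed per round. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,a})$ over $(i,a)$ is at most

$$\frac{2T}{d'}\cdot\frac{m'}n\cdot\frac{\epsilon^2}{32}=\frac1{16}.$$

By Pinsker's inequality, the average total variation distance is below $1/4$. Each round therefore selects the wrong sign with probability at least $1/4$. Thus $\mathbb ER_T\ge\kappa T\epsilon/160$.

**Step 3: The adaptive construction.** Put $\mathcal L=\log(Nd)$. We will choose a large constant $C_1$, then $C_2$ and $C_0$. If $\Psi\le C_2\mathcal L^{3/4}$, part (a) implies part (b). Assume otherwise. Since $d\ge\Psi^2$, we then have $\mathcal L\le d'$. Define

$$K'=\min\{K,d'\}\ge2,\quad G=\Big\lceil C_1d'\sqrt{\frac{\mathcal L}{nK'}}\Big\rceil,\quad\varrho^2=\frac1{2G},\quad\Delta=\varrho\sqrt{d'}\,\epsilon.$$

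For a constant $C$ depending only on $C_1$,

$$\Delta\ge C^{-1}\epsilon\,\Psi\mathcal L^{-1/4}.\tag{14}$$

Also $nG\le T$ for large $C_0$. Split time into $nG$ phases of length at most $2T/(nG)$.

Draw $\psi_j\sim\mathcal N(0,\tau^{-1}I_{d'})$ independently. We ignore (12) until Step 6, and extend the scheme arbitrarily to inadmissible inputs. Let $\mathcal H$ be the history before a phase, augmented with the hidden pairs of earlier phases. Suppose inductively that, given $\mathcal H$, the $\psi_j$ are independent with laws $\mathcal N(\bar\psi_j,\Sigma_j)$. With fresh standard Gaussian vectors $\xi_j$, put

$$g_j=\varrho\Sigma_j^{-1/2}(\psi_j-\bar\psi_j)+\sqrt{1-\varrho^2}\,\xi_j.$$

Draw a hidden pair $(I,A)$ uniformly from $[n]\times[K']$. The menu for the whole phase has $z^A=g_I$ and fresh standard Gaussian vectors $z^b$ for $b\ne A$.

Given $(I,A)$, the menu is a linear Gaussian observation of $\psi_I$ alone, and it multiplies $\Sigma_I^{-1}$ by $(1-\varrho^2)^{-1}$. Monitoring client $j$ on $z$ adds $zz^\top$ to $\Sigma_j^{-1}$. The server's decisions are functions of what it has already seen. This proves the induction and shows that $\Sigma_j\preceq\tau^{-1}I_{d'}$.

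**Step 4: Uncertainty persists.** Let $Q_j=\varrho\Sigma_j^{1/2}$, so that $0\le\operatorname{tr}Q_j\le\Delta$. Let $n_j$ count the earlier phases with hidden client $j$. Let $Z_j$ be the sum of $\|z\|^2$ over earlier observations of $j$. The precision updates and Jensen's inequality over eigenvalues give

$$\operatorname{tr}\Sigma_j^{1/2}\ge d'\Big(\frac{\operatorname{tr}\Sigma_j^{-1}}{d'}\Big)^{-1/2}\ge d'(1-\varrho^2)^{n_j/2}(\tau+Z_j/d')^{-1/2}.$$

The right side is decreasing in $(n_j,Z_j)$ and log-convex, hence convex.

Each menu consists marginally of independent standard Gaussian vectors, so

$$\mathbb E\max_b\|z^b\|^2\le d'+\sqrt{2d'K'}\le3d'.$$

Since $I$ is uniform and independent of $\mathcal H$, we get $\mathbb En_I\le G$ and $\mathbb EZ_I\le3d'\tau$. Jensen's inequality and $(1-\varrho^2)^G\ge1/2$ now give

$$\mathbb E\operatorname{tr}Q_I\ge\Delta/3.\tag{15}$$

**Step 5: The hidden pair is hard to find.** Given $\mathcal H$, the vectors $\zeta_j=\psi_j-Q_jg_j$ and $g_j$ are jointly Gaussian and uncorrelated, hence independent. Let $\tilde g_j=g_j$ for $j\ne I$, and let $\tilde g_I$ be a fresh standard Gaussian vector. Put $\psi_j'=\zeta_j+Q_j\tilde g_j$.

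Given $\mathcal H$, all the vectors $z^b,\tilde g_j,\zeta_j$ are independent, and their joint law does not depend on $(I,A)$. Thus $(I,A)$ remains uniform given $\mathcal W=(\mathcal H,z,\tilde g,\zeta)$. Moreover, $\psi'$ has the same law as $\psi$ and is independent of the menu. We have

$$\langle z^b,\psi_j\rangle=\langle z^b,\psi_j'\rangle+\mathbf 1\{j=I\}f_I(b,A),\tag{16}$$

where $f_j$ and $e_j$ are defined by

$$f_j(b,a)=\langle z^b,Q_j(z^a-\tilde g_j)\rangle=\mathbf 1\{a=b\}\operatorname{tr}Q_j+e_j(b,a).$$

We use the following case of the Hanson–Wright inequality [13]. For independent standard Gaussian vectors $g,g'\in\mathbb R^{d'}$ and $\|Q\|\le1$, each of $|\langle g,Qg'\rangle|$ and $|\langle g,Qg\rangle-\operatorname{tr}Q|$ exceeds $C(\sqrt{d'u}+u)$ with probability at most $2e^{-u}$. A union bound, integration and $\mathcal L\le d'$ yield

$$\mathbb E\max_{b,j}\langle z^b,\psi_j'\rangle^2\le C\epsilon^2\mathcal L,\qquad\mathbb E\max_{j,b,a}e_j(b,a)^2\le C\varrho^2\epsilon^2\mathcal L.\tag{17}$$

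Since $K'\le d'$, it follows that $\mathbb E\max_{j,b}\sum_af_j(b,a)^2\le C\Delta^2\mathcal L$.

Given $\mathcal W$, let $\mathbb P_{i,a}$ be the law of the phase under $(I,A)=(i,a)$. Let $\mathbb P_0$ be its law under the parameters $\psi'$. By (16), the two differ only in observations of client $i$. The chain rule gives

$$\mathbb E\,\frac1{nK'}\sum_{i,a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,a})\le C\,\frac{T}{nG}\cdot\frac{m'}{nK'}\,\Delta^2\mathcal L\le\frac{Cd'^2\mathcal L}{nK'G^2}\le\frac C{C_1^2},$$

where $C$ does not depend on $C_1$. For large $C_1$, Pinsker's inequality bounds the expected average total variation distance by $1/12$.

Let $b_t$ be the task selected in a round of the phase. The average of $\mathbb P_0(b_t\ne a)$ over $a$ is at least $1/2$. Using (15) and $\operatorname{tr}Q_j\le\Delta$,

$$\mathbb E\big[\mathbf 1\{b_t\ne A\}\operatorname{tr}Q_I\big]\ge\Delta/6-\Delta/12=\Delta/12.\tag{18}$$

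**Step 6: Bounded instances.** Define

$$S_t=\frac1{10}\mathbf 1\{b_t\ne A\}\langle z^A,\psi_I\rangle-\frac12\max_{b\ne A,\,j}|\langle z^b,\psi_j\rangle|.$$

By (16)–(18), $\mathbb ES_t\ge\Delta/120-C\epsilon\sqrt{\mathcal L}$.

Let $\mathcal G$ be the event that all parameters and menu vectors satisfy (12). A standard Gaussian vector in $\mathbb R^{d'}$ has squared norm above $2d'+3u$ with probability at most $e^{-u}$ [14]. At most $2T^2$ vectors are involved, so $\mathbb P(\mathcal G^c)\le2T^{-3}$.

We make the environment admissible as follows. If a parameter violates (12), replace all $\psi_j$ and all menu vectors by zero. If a menu vector violates (12), use zero menu vectors from that round on. On $\mathcal G$, this environment coincides with the Gaussian one, and (13) shows that its regret in round $t$ is at least $\kappa S_t$. Off $\mathcal G$, its regret is nonnegative.

By Cauchy–Schwarz,

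$$\mathbb E[S_t\mathbf 1_{\mathcal G^c}]\le\tfrac1{10}\big(\mathbb E\|z^A\|^4\,\mathbb E\|\psi_I\|^4\big)^{1/4}\sqrt{2T^{-3}}\le\epsilon.$$

Therefore $\mathbb ER_T\ge\kappa T(\Delta/120-C\epsilon\sqrt{\mathcal L})$. By (14) and $\Psi>C_2\mathcal L^{3/4}$, this is at least $\kappa T\Delta/240$ for large $C_2$. Applying (14) once more, together with $T\epsilon\ge\sqrt{NdT/(6m)}$, proves (b). ∎
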